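\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{Limitations of Online Attacks:\\ A Free Lunch on Concentrated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Dohmatob's Strong ``No Free Lunch'' Theorem, Talagrand's transportation-cost
inequality makes every imperfect classifier vulnerable to perturbations of
dimension-free size. We ask whether this remains true for an attacker who must
release features before having seen the whole input. We show that it fails by
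the largest possible margin. We construct a two-class problem in $\R^p$, given
by a Lipschitz generator plus Gaussian noise, on which ordinary attacks of size
$O(1)$ reduce every classifier to essentially trivial accuracy, while one
classifier keeps essentially the Bayes accuracy against all online attacks of
size $c\sqrt p$. At the price of a factor $\log^3p$ in the Lipschitz constant,
this holds even if the attacker chooses the reading order adaptively and may
hold back a constant fraction of the features. No computational assumption is
made. Convexity rules out such a gap: on log-concave classes, online attacks of
size $O(p^{1/4})$ always suffice.
\end{abstract}

\section{Introduction}
An attack on a stream, such as an audio signal or network traffic
\cite{gong,netguise}, runs under the following rules.
\begin{itemize}
\item Nature draws an input $X=(X_1,\dots,X_p)$ and its label $Y$.
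\item The attacker knows the classifier, the data distribution and the label.
It reads the features one at a time.
\item Soon after reading $X_j$ it must release a replacement $X'_j$, which it
cannot revise.
\item The classifier receives $X'$. The attacker wins if $X'$ is close to $X$
and is misclassified.
\end{itemize}
The third rule is absent from the theorem of Dohmatob \cite{dohmatob}. That
theorem says that if a class satisfies Talagrand's inequality
$\mathrm T_2(\sigma^2)$, then a classifier with error $\beta>0$ on the class is
fooled by perturbations of size about $\sigma\sqrt{2\log(1/\beta)}$. The same
paper ends by suggesting, in analogy with coding theory, that a better-chosen
constraint on the attacker might soften this conclusion.

Causality looks like a poor candidate, since for Gaussian data it costs the
attacker essentially nothing. Our question is whether this is a consequence of
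concentration, and so holds for all the distributions covered by
\cite{dohmatob}.

\subsection{A toy example}
\label{sec:toy}
Let $Z$ be standard Gaussian in $\R^n$, let $S_v$ be $Z_v$ clipped to $[-1,1]$,
and let the inputs of one class be
\[
X=(S_1S_2,\ S_2S_3,\ \dots,\ S_{n-1}S_n;\ \ S_1,\dots,S_n).
\]
This is a $\sqrt5$-Lipschitz function of $Z$, so its law satisfies
$\mathrm T_2(5)$. From the signs of the first block, compute the unique
$t\in\{\pm1\}^n$ with $t_1=1$ whose consecutive products have those signs.
Consider a classifier which errs exactly when the second block has sign pattern
$t$. Its error is $\PP(S_1>0)=1/2$, and by \cite{dohmatob} an attack of size
$O(1)$ raises this to $99\%$.

An online attacker fixes $t$ when it releases the first block. At that moment
$S$ and $-S$ are equally likely, and one of them disagrees in sign with $t$ in
at least $n/2$ places. The squared cost of repairing these signs is at least the
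sum of the $\lfloor n/2\rfloor$ smallest $S_v^2$, which is of order $n$ with high
probability. So with budget $c\sqrt n$ the attacker wins with probability at
most $1/2+o(1)$.

\paragraph{What the example shows, and what it lacks.}
The cheap way of changing the decision goes through features that have been
released before the decision becomes known. But the example protects only one
class, it is noiseless, and it collapses if the blocks are read in the opposite
order. Our main theorem removes these three defects.

\subsection{Summary of our contributions}
\begin{itemize}
\item \emph{Prescribed order.} There is a two-class problem with dimension-free
$\mathrm T_2$ constants on which no useful classifier survives ordinary attacks
of size $O(1)$, while a nearly optimal classifier survives online attacks of
size $c\sqrt p$ (Theorem~\ref{thm:main}(A)). The order $\sqrt p$ is optimal.
\item \emph{Arbitrary order.} With $O(\log^3p)$ in place of $O(1)$, the same
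holds against attackers who choose adaptively what to read and what to release
(Theorem~\ref{thm:main}(B)).
\item \emph{Convex classes.} On a log-concave class satisfying $\mathrm T_2$,
every imperfect classifier is fooled online by perturbations of size
$O(p^{1/4})$ (Theorem~\ref{thm:convex}(B)).
\end{itemize}

\subsection{Notation and threat models}
We write $P_{X|k}$ for the law of $X$ given $Y=k$, and $\pi_k=\PP(Y=k)$.
Classifiers are Borel maps, and $\err(h|k)=P_{X|k}(h\ne k)$. The Euclidean norm is
$\|\cdot\|$. The ordinary robust accuracy $\acc_\epsilon(h)$ is the probability
that $h(x')=Y$ for all $x'$ with $\|x'-X\|\le\epsilon$. For a vector $u$ over a
finite field, $|u|$ is the number of its nonzero entries. We put $\sign0=1$.

\paragraph{Online attackers.}
An online attacker performs a sequence of operations of two kinds: \emph{read}
$X_j$, and \emph{write} $X'_j$. Each feature is read once and later written once.
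Every choice may depend on the label, on private coins and on all values read so
far. The attacker has \emph{delay} $\Delta$ if there are never more than $\Delta$
features that have been read but not written. It is \emph{in-order} if both its
reads and its writes follow the order $1,\dots,p$. Delay $1$ is the strictest
model, and delay $p$ is the ordinary one.

\paragraph{Admissible perturbations.}
We call $X'-X$ \emph{$c$-admissible} if $|X'_j-X_j|>1$ for at most $cp$ indices
$j$. This covers the Euclidean ball of radius $\sqrt{cp}$, every $\ell_q$ ball of
radius $(cp)^{1/q}$ for $1\le q\le\infty$, and arbitrary changes to $cp$
features.

\subsection{Organization}
Section~\ref{sec:thms} states the results and describes the construction.
Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:conclusion} lists what remains open. The proofs are in
Appendix~\ref{sec:proofs}.

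\section{The theorems}
\label{sec:thms}

\subsection{Background}
\label{sec:background}
A law $\mu$ satisfies $\mathrm T_2(\sigma^2)$ if
$W_2(\nu,\mu)^2\le2\sigma^2\kl(\nu\|\mu)$ for every $\nu$. We use three standard
facts.
\begin{itemize}
\item A law whose density with respect to a standard Gaussian is proportional to
a function with values in $[\beta,1]$ satisfies a log-Sobolev inequality with
constant $1/\beta$ \cite{hs}, and hence $\mathrm T_2(1/\beta)$ \cite{ov,bgl}.
\item A $\sigma$-Lipschitz map multiplies the $\mathrm T_2$ constant by at most
$\sigma^2$.
\item $\mathrm T_2(\sigma^2)$ implies the Poincar\'e inequality
$\operatorname{Var}_\mu g\le\sigma^2\,\E_\mu\|\nabla g\|^2$ \cite{ov}.
\end{itemize}

We also need a voting rule that no small coalition can sway. Random signs are
called \emph{$t$-wise independent} if any $t$ of them are independent and
uniform.

\begin{lemma}[Meka \cite{meka}]
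\label{lem:meka}
There is an absolute constant $C_0$ and, for all large $n$, a function
$f:\{\pm1\}^n\to\{\pm1\}$ with the following properties. On a uniform input it
takes each value with probability at least $1/3$. For every $Q\subseteq[n]$, if
the signs outside $Q$ are $C_0\log^2n$-wise independent, then they fail to
determine the value of $f$ with probability at most $C_0|Q|\log^2n/n$.
\end{lemma}

\subsection{A sparse code that hides and locks}
Fix the constants
\[
\alpha=2^{-44},\qquad \eta=2^{-50},\qquad \delta=\eta/16,
\]
which we have not tried to optimize. For a set $W$ of columns of a matrix,
$N(W)$ is the set of rows with a nonzero entry in $W$. We use the same notation
with rows and columns exchanged.

\begin{lemma}[The code]
\label{lem:code}
There are absolute constants $D_0$ and $r$, with $r$ a power of two, such that
the following holds. Let $p$ be large, let $p$ and $D$ be multiples of $2/\eta$
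with $D_0\le D\le\sqrt p$, and put
\[
n=(1-\eta/2)p,\qquad s=\frac{\alpha p}{4D}.
\]
Over the field $\F$ with $r$ elements there is a $p\times n$ matrix $A$, with at
most $D$ nonzero entries in each column, such that:
\begin{itemize}
\item[\textup{(E)}] $|N(W)|\ge\frac{19}{20}D|W|$ for every set $W$ of at most
$4s$ columns;
\item[\textup{(D)}] $|Au|>2\delta p$ whenever $|u|>s$;
\item[\textup{(H)}] $|A^{T}\lambda|>D/2$ whenever $0<|\lambda|\le(1-\eta)p$.
\end{itemize}
\end{lemma}

The map $z\mapsto Az$ is a poor error-correcting code, since changing one symbol
of $z$ changes at most $D$ symbols of $Az$. This is what will make our generator
Lipschitz. Property (H) says that even $(1-\eta)p$ symbols of $Az$ reveal nothing
about any $D/2$ symbols of a uniform $z$. The next lemma says that errors confined
to a set $E$ can affect only a small set of symbols of $z$, and that this set
\emph{depends on $E$ alone}.

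\begin{lemma}[Locking]
\label{lem:lock}
To each $E\subseteq[p]$ with $|E|\le3\eta p$ one can assign a set
$Q(E)\subseteq[n]$ with $|Q(E)|\le s$ and the following property. Suppose that
$y\in\F^p$ agrees with $Az$ outside $E$, and that
$[p]\setminus E\subseteq J\subseteq[p]$. Let $|u|\le3s$, and let $\bar u$ equal
$u$ on $Q(E)$ and zero elsewhere. If $u\neq\bar u$, then
\[
|(y-A(z+\bar u))_J|<|(y-A(z+u))_J|.
\]
\end{lemma}

\subsection{The ``Free Lunch'' Theorem}

\begin{theorem}[Free lunch against online attackers]
\label{thm:main}
There is an absolute constant $c>0$, and for each $\xi\in(0,1/2)$ a constant
$C_\xi$, such that the following holds for all $\beta\in(0,1/2)$ and all
sufficiently large $p$. Consider either of two settings:
\begin{itemize}
\item[\textbf{(A)}] in-order attackers with delay at most $cp$, and
$\sigma=C_\xi$;
\item[\textbf{(B)}] all online attackers with delay at most $cp$, and
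$\sigma=C_\xi\log^3p$.
\end{itemize}
There are a random pair $(X,Y)\in\R^p\times\{\pm1\}$ and a classifier $h$ with
these properties.
\begin{enumerate}
\item[\textup{(i)}] \textbf{The data are concentrated.} We have $X=F(Z)+G$, where
$Z$ and $G$ are independent standard Gaussian vectors and $(Z,G)\mapsto X$ is
$\sigma$-Lipschitz. Both classes satisfy $\mathrm T_2(\sigma^2/\beta)$ and have
$\pi_k\ge1/3$. No classifier has accuracy above $1-\beta$.
\item[\textup{(ii)}] \textbf{Ordinary attacks defeat every classifier.} For every
classifier $h'$ and every $\epsilon>0$,
\[
\acc_\epsilon(h')\le\max_k\pi_k+e^{-\epsilon^2/(2\sigma^2)}.
\]
\item[\textup{(iii)}] \textbf{Online attacks do not defeat $h$.} Every attacker
allowed in the chosen setting satisfies
\[
\PP\big(h(X')\ne Y\text{ and }X'-X\text{ is $c$-admissible}\big)\le\beta+\xi .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Idea of the proof]
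The generator turns $Z$ into a uniform word $z\in\F^n$ and outputs a Lipschitz
interpolation of $Az$. The label is a noisy vote on the signs of $Z$. The
classifier decodes and then takes the same vote. Stop the attacker when it has
read $(1-\eta)p$ features. By Lemma~\ref{lem:lock}, the set of votes it can still
affect is already fixed. By (H), the votes still look independent. See
Appendix~\ref{sec:proofs} for the complete proof.
\end{proof}

Convexity restores a no-free-lunch statement. Part (A) below is a variant of
known results on triangular transport \cite{talagrand,bkm}. We include it for
comparison, since it comes from the same computation as part (B).

\begin{theorem}[Online ``No Free Lunch'' for log-concave classes]
\label{thm:convex}
Suppose that $P_{X|k}$ has density $e^{-V}$ on $\R^p$ with
$V:\R^p\to(-\infty,\infty]$ convex, and that $\err(h|k)>0$. There is an in-order
attacker with delay $1$ such that, on class $k$, we have $h(X')\ne k$ almost
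surely and the following bounds hold.
\begin{itemize}
\item[\textbf{(A)}] If $V(x)-\|x\|^2/(2\sigma^2)$ is convex, then
\[
\PP(\|X'-X\|>\epsilon)\le\err(h|k)^{-1/2}\,e^{-\epsilon^2/(8\sigma^2)}.
\]
\item[\textbf{(B)}] If $P_{X|k}$ satisfies $\mathrm T_2(\sigma^2)$, then for an
absolute constant $C$,
\[
\E\|X'-X\|^2\le C\sigma^2\sqrt p\,\log^2\frac{e}{\err(h|k)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

\subsection{Interpreting the theorems}
The radius $\sqrt p$ in Theorem~\ref{thm:main}(A) is the largest possible. An
attacker can ignore its input and write an independent sample of $P_{X|k}$
conditioned on $h\ne k$. Under $\mathrm T_2(\sigma^2)$, the root-mean-square cost
of doing so is at most $\sigma\sqrt{2p}+\sigma\sqrt{2\log(1/\err(h|k))}$. In our
example, no online strategy improves on this by more than a constant factor.

The two classes in Theorem~\ref{thm:main} are not separated. They have smooth
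positive densities whose ratio is bounded above and below in terms of $\beta$.
Typical inputs lie within $O(\sigma)$ of the decision boundary of $h$, and the
attacker can compute a successful small perturbation once it has read the input.
By then it has released the features which that perturbation would change.

The theorem of \cite{dohmatob} treats strongly log-concave densities and
Lipschitz generative models alike. Online, the first keep a dimension-free
no-free-lunch theorem, and the second have none.

\subsection{A consequence for causal transport}
An online attacker that ignores the label is a causal coupling, in the sense of
\cite{backhoff}, when it is in-order and has delay $1$. Talagrand's proof of his
inequality for the Gaussian \cite{talagrand} uses such a coupling. For Lipschitz
images of the Gaussian, which satisfy the log-Sobolev inequality and Gaussian
isoperimetry as well as $\mathrm T_2$, no such proof is possible.

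\begin{corollary}
\label{cor:causal}
In either setting of Theorem~\ref{thm:main}, with $\xi=1/100$, there are a
$\sigma$-Lipschitz image $\mu$ of a standard Gaussian and a law $\nu$ on $\R^p$
such that $\kl(\nu\|\mu)\le\log4$ and $W_2(\mu,\nu)\le2\sigma$, while every
allowed procedure that turns $X\sim\mu$ into $X'\sim\nu$ has
\[
\E\|X'-X\|\ge\tfrac14\sqrt{cp}.
\]
\end{corollary}

So a log-Sobolev constant $O(1)$ is compatible with a causal transport-entropy
constant of order $p$. A log-Sobolev constant $O(\log^6p)$ is compatible with
this in all orderings of the coordinates at once.

\section{Related works}
\label{sec:related}

\paragraph{Concentration and adversarial examples.}
Fawzi, Fawzi and Fawzi \cite{fawzi} proved that classifiers are vulnerable on
Lipschitz generative models, and Theorem~\ref{thm:main}(ii) is an instance of
their argument. Dohmatob \cite{dohmatob} extended the conclusion to
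$\mathrm T_2$. Garg et al.\ \cite{garg} obtained robustness by bounding the
attacker's running time, under cryptographic assumptions. Our restriction
concerns information only.

\paragraph{Online tampering.}
For product distributions, online attackers essentially match the concentration
bound. This goes back to Lichtenstein, Linial and Saks \cite{lls} and was
developed in \cite{mm,emm}. Versions of these results for dependent processes let
each new feature be drawn conditionally on the \emph{tampered} past. In an attack
at test time the input already exists, and its future does not respond to the
attacker. Theorem~\ref{thm:main} shows that this difference is decisive.

\paragraph{Triangular and causal transport.}
Dimension-free causal transport inequalities are known for Gaussian and strongly
log-concave laws \cite{talagrand,bkm}, and transport inequalities under
assumptions on the conditional laws are given in \cite{backhoff}. We know of no
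earlier result on whether concentration of the joint law suffices for an online
attack. The proof of Theorem~\ref{thm:convex} combines Knothe's argument
\cite{knothe} with a bound on the fluctuations of $\|X\|^2$. The same quantity
gives the exponent $1/4$ in Bobkov's isoperimetric bound \cite{bobkov07}.

\paragraph{Codes and resilient functions.}
Causal adversaries are well studied in coding theory \cite{djl,cjl}. There the
sender may choose codewords that are far apart, which concentration forbids here.
Our ingredients come from that area and from complexity theory. Sparse generator
matrices with expansion are Spielman's error-reduction codes \cite{spielman}.
Hiding through dual distance is the idea of Ozarow and Wyner \cite{ow}. The set
$Q(E)$ is a version of the closure operation on expanders used in proof
complexity \cite{ahi}. Resilient functions with the parameters we need are due to
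Ajtai and Linial \cite{al}. Their use under limited independence comes from
Chattopadhyay and Zuckerman \cite{cz} and Meka \cite{meka}.

\section{Concluding remarks}
\label{sec:conclusion}
Concentration of measure guarantees that adversarial examples are nearby. It does
not guarantee that an online attacker can reach them, even with unlimited
computation, a free choice of order and a delay linear in $p$. Our example is an
existence result: its constants are tiny, and its classifier uses
nearest-codeword decoding, which we do not claim to be efficient.

\paragraph{Future directions.}
\begin{itemize}
\item We have not shown that the factor $\log^3p$ in Theorem~\ref{thm:main}(B) is
necessary.
\item We do not know whether $p^{1/4}$ in Theorem~\ref{thm:convex}(B) can be
replaced by a constant. The proof uses only the Poincar\'e inequality, so by the
Kannan--Lov\'asz--Simonovits theorem \cite{bkl} it applies to every isotropic
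log-concave law. A constant bound there would be a causal form of that theorem.
\item Can the robust classifier be evaluated, or learned, in polynomial time?
\end{itemize}

\appendix
\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Give each of the $n$ columns $D$ half-edges and each of the $p$ rows
$(1-\eta/2)D$ half-edges. Match the two sides uniformly at random, and let
$N(\cdot)$ denote neighborhoods in the resulting graph.

\emph{Small sets expand.} Let $W$ be a set of $w$ vertices on one side, with
$1\le w\le4s$, and let $d\in[D/2,D]$ be their degree. Put $x=Dw/p\le\alpha$.
Expose the $dw$ half-edges of $W$ in turn. Each one lands on a previously reached
vertex with conditional probability at most $dwD/(nD-dw)\le4x$. Hence
\[
\PP\big(|N(W)|<\tfrac{19}{20}dw\big)\le2^{dw}(4x)^{dw/20}\le x^{dw/40}
\le x^{Dw/80},
\]
where the second inequality uses $x\le2^{-44}$. Each side has at most
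$(ep/w)^w=(eD/x)^w$ sets of size $w$. The union bound for this size is
$(eD\alpha^{D/80-1})^w\le10^{-w}$ if $D_0$ is large. So with probability at least
$7/9$,
\begin{equation}
\label{eq:expand}
|N(W)|\ge\tfrac{19}{20}d|W|\quad\text{for all $W$, on either side, with }
|W|\le4s.
\end{equation}

\emph{Large sets are joined.} Two given sets on opposite sides, each of size at
least $\eta p/4$, span no edge with probability at most $(1-\eta/4)^{D\eta p/4}$.
If $D_0$ is large this is at most $8^{-p}$, and there are at most $4^p$ such
pairs. Fix a graph that satisfies \eqref{eq:expand} and in which every such pair
spans an edge.

\emph{Surplus.} Let $W$ be a set of more than $s$ columns, or a set of more than
$s$ and at most $(1-\eta)p$ rows. We claim that
\begin{equation}
\label{eq:surplus}
|N(W)|\ge|W|+\eta p/4.
\end{equation}
If $|W|\le\eta p/4$, apply \eqref{eq:expand} to a subset of size
$\lfloor s\rfloor+1$. This gives $|N(W)|\ge\alpha p/5\ge\eta p/2$. Otherwise
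$N(W)$ misses fewer than $\eta p/4$ vertices of the opposite side. For columns
this gives $|N(W)|\ge p-\eta p/4=n+\eta p/4$. For rows it gives
$|N(W)|\ge n-\eta p/4=(1-\eta)p+\eta p/4$. This proves \eqref{eq:surplus}.

\emph{Coefficients.} Give each adjacent row--column pair an independent uniform
entry of $\F\setminus\{0\}$, and set all other entries of $A$ to zero. Then (E)
follows from \eqref{eq:expand}. Let $u$ have support $W$ with $|W|>s$. The entries
of $Au$ in $N(W)$ are independent, and each vanishes with probability at most
$1/(r-1)$. If $|Au|\le\eta p/8$, then by \eqref{eq:surplus} at least
$|W|+\eta p/8$ of them vanish. This has probability at most
$2^p(r-1)^{-|W|-\eta p/8}$. Summing over the $(r-1)^{|W|}$ vectors with support
$W$, and then over $W$, gives at most $4^p(r-1)^{-\eta p/8}$. This is less than
$1/2$ if $r$ is a large absolute constant.

The same bound applies to the event that $|A^T\lambda|\le\eta p/8$ for some
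$\lambda$ with $s<|\lambda|\le(1-\eta)p$. Choose $A$ for which neither event
occurs. As $\eta p/8=2\delta p\ge D/2$, we obtain (D), and also (H) for
$|\lambda|>s$. Finally, let $\lambda$ have support $W$ with $0<|W|\le s$. By
\eqref{eq:expand}, the number of columns with exactly one neighbor in $W$ is at
least $2|N(W)|-d|W|\ge\frac9{10}d>D/2$. The vector $A^T\lambda$ is nonzero in each
of these columns.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
Let $Q=Q(E)$ be a set of largest cardinality among those satisfying
\[
|Q|\le4s\qquad\text{and}\qquad|N(Q)\setminus E|\le\tfrac34D|Q|.
\]
The empty set qualifies, so $Q$ exists. By (E) we have
$\frac{19}{20}D|Q|-|E|\le\frac34D|Q|$. Hence
$|Q|\le5|E|/D\le15\eta p/D\le s$.

Let $W=\supp u\setminus Q$, which is nonempty by assumption. Since
$|Q\cup W|\le4s$, maximality gives
$|N(Q\cup W)\setminus E|>\frac34D(|Q|+|W|)$. Therefore the set
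\[
N'=N(W)\setminus(E\cup N(Q))
\]
has more than $\frac34D|W|$ elements. Let $U\subseteq N'$ consist of the rows with
exactly one neighbor in $W$. The columns in $W$ have at most $D|W|$ nonzero
entries in total, so
\[
|U|\ge2|N'|-D|W|>\tfrac12D|W|\qquad\text{and}\qquad|N(W)\setminus U|<|U|.
\]
Every row of $U$ belongs to $J$. In such a row $A(z+\bar u)$ equals $Az$, and
hence $y$, while $A(z+u)$ does not. Outside $N(W)$ the words $A(z+u)$ and
$A(z+\bar u)$ coincide. So replacing $u$ by $\bar u$ removes at least $|U|$
disagreements with $y$ on $J$ and creates fewer than $|U|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We assume that $2/\eta$ divides $p$, and take $c=\delta/2$. For other $p$, append
fewer than $2/\eta$ pure-noise features, which the classifier ignores, and halve
$c$. Let $D$ be the least multiple of $2/\eta$ exceeding $C_1\xi^{-3}$ in setting
(A), and exceeding $C_1\xi^{-1}\log^2p$ in setting (B). Here $C_1$ is a large
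absolute constant. Take $A$, $n$ and $s$ from Lemma~\ref{lem:code}. Below, $C$
denotes absolute constants, and the $o(1)$ terms are uniform over attackers.

\medskip\noindent\emph{Step 1: the generator.}
Fix a bijection $\iota:\F\to\{0,\dots,r-1\}$. Put $L=16D/\delta$, and fix an
absolute constant $\Lambda\ge8$ with
$\PP(|\mathcal N(0,1)|>\Lambda/4)\le\delta/8$. Let $\Phi$ be the standard normal
distribution function. For $Z\in\R^n$ define
\[
\omega_v=r\Phi(Z_v),\qquad z_v=\iota^{-1}(\lfloor\omega_v\rfloor),\qquad
g_v=\min\{1,\ L\operatorname{dist}(\omega_v,\mathbb Z)\},
\]
\[
F_j(Z)=\Lambda\,\iota\big((Az)_j\big)\min_{v\in N(j)}g_v,\qquad X=F(Z)+G.
\]
For Gaussian $Z$, the word $z$ is uniform on $\F^n$ and independent of
$g=(g_v)$, because the integer and fractional parts of $\omega_v$ are independent.

View $F_j$ as a function of $(\omega_v)_{v\in N(j)}$. It is $\Lambda rL$-Lipschitz
in the sup norm on each cell of the integer grid, and it vanishes on the
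boundaries of the cells. So it is globally Lipschitz with the same constant, and
\[
|F_j(Z)-F_j(\tilde Z)|^2\le(\Lambda r^2L)^2\sum_{v\in N(j)}|Z_v-\tilde Z_v|^2.
\]
Summing over $j$ shows that $F$ is $\Lambda r^2L\sqrt D$-Lipschitz. Thus
$(Z,G)\mapsto X$ is $CD^{3/2}$-Lipschitz, which gives the stated values of
$\sigma$.

\medskip\noindent\emph{Step 2: the label, and parts \textup{(i)} and
\textup{(ii)}.}
For $a\in\F$ let $b(a)=1$ if $\iota(a)\ge r/2$, and $b(a)=-1$ otherwise. Then
$b(z_v)=\sign Z_v$. We define a vote $\varphi:\F^n\to\{\pm1\}$ as follows.
\begin{itemize}
\item In setting (A), let $J=\{1,\dots,(1-2\eta)p\}$ and $Q_0=Q([p]\setminus J)$,
and put $\varphi(z)=\sign\sum_{v\notin Q_0}b(z_v)$.
\item In setting (B), put $\varphi(z)=f(b(z_1),\dots,b(z_n))$, with $f$ from
Lemma~\ref{lem:meka}.
\end{itemize}
Let $Y$ be $\varphi(z)$, flipped independently with probability $\beta$. Then
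$\pi_k\ge1/3$ for large $p$, and no classifier has accuracy above $1-\beta$. Given
$Y=k$, the Gaussian density of $(Z,G)$ is reweighted by a function with values in
$\{\beta,1-\beta\}$. The facts in Section~\ref{sec:background} now give (i).

For (ii), one of the two decision regions of $h'$, say that of label $k$, has
probability at least $1/2$. By Gaussian isoperimetry for $(Z,G)$, the point $X$
lies at distance less than $\epsilon$ from this region with probability at least
$1-e^{-\epsilon^2/(2\sigma^2)}$. On that event $h'$ can be robustly correct only
if $Y=k$.

\medskip\noindent\emph{Step 3: the classifier.}
Given $x\in\R^p$, round each $x_j/\Lambda$ to a nearest element of
$\{0,\dots,r-1\}$ and apply $\iota^{-1}$. This gives a word $y\in\F^p$. Let
$\hat z$ minimize $|y-A\hat z|$. Here and below, any remaining ties are broken by
a fixed rule.

In setting (B), put $h(x)=\varphi(\hat z)$.

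In setting (A), order $\F^J$ first by weight and then lexicographically. Among the
words $z'$ with $|z'-\hat z|\le2s$, let $\tilde z$ be one whose residual
$(y-Az')_J$ is least in this order. Put $h(x)=\varphi(\tilde z)$.

\medskip\noindent\emph{Step 4: coarse decoding.}
An attacker who knows $Y$ runs one of two strategies, each of which ignores $Y$.
Since $\PP(Y\ne\varphi(z))=\beta$, it suffices to prove that every label-free
attacker satisfies
\begin{equation}
\label{eq:goal}
\PP\big(h(X')\ne\varphi(z)\text{ and }X'-X\text{ is $c$-admissible}\big)
\le\xi/2.
\end{equation}
Fix such an attacker, and let $y$, $\hat z$ and $\tilde z$ be computed from $X'$.

We have $y_j=(Az)_j$ whenever $g_v=1$ for all $v\in N(j)$, $|G_j|\le\Lambda/4$ and
$|X'_j-X_j|\le1$. The number of $v$ with $g_v<1$ is binomial with mean
$2n/L=\delta n/(8D)$, which tends to infinity. So with probability $1-o(1)$ these
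$v$ affect at most $\delta p/4$ features. With probability $1-o(1)$, at most
$\delta p/4$ features have $|G_j|>\Lambda/4$. An admissible perturbation affects
at most $\delta p/2$ more. Up to an error $o(1)$, we may therefore replace
admissibility in \eqref{eq:goal} by the event
\[
\mathcal G=\{|y-Az|\le\delta p\}.
\]
On $\mathcal G$ we have $|A(\hat z-z)|\le2\delta p$, so (D) gives
\begin{equation}
\label{eq:coarse}
|\hat z-z|\le s.
\end{equation}

\medskip\noindent\emph{Step 5: the votes are hidden.}
Stop the attacker just after its $(1-\eta)p$-th read, and let $R$ be the set of
indices it has read. Let $\mathcal T$ be the $\sigma$-field generated by its
coins, by $g$ and $G$, and by the pairs $(j,(Az)_j)$ for $j\in R$. Everything
written so far is $\mathcal T$-measurable.

The word $z$ is independent of the coins, $g$ and $G$. Given these, the attacker
is a deterministic decision tree that queries entries of $Az$. Hence,
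conditionally on $\mathcal T$, the word $z$ is uniform on a coset of the kernel
of the rows in $R$. By (H), no nonzero vector $w$ with $|w|\le D/2$ lies in the
span of these rows. So $w^Tz$ is conditionally uniform for every such $w$. It
follows that
\begin{equation}
\label{eq:hidden}
\text{given $\mathcal T$, any $D/2$ symbols of $z$ are independent and uniform.}
\end{equation}

\medskip\noindent\emph{Step 6: conclusion in setting \textup{(B)}.}
Let $E$ consist of the indices not yet written at the stopping time, together with
the written indices $j$ for which $y_j\ne(Az)_j$. This set is
$\mathcal T$-measurable. Whatever the attacker does later, the final word $y$
agrees with $Az$ outside $E$. On $\mathcal G$ we have
$|E|\le\eta p+cp+\delta p\le3\eta p$.

Put $Q=Q(E)$ if $|E|\le3\eta p$, and $Q=\emptyset$ otherwise. On $\mathcal G$,
apply Lemma~\ref{lem:lock} with $J=[p]$ and $u=\hat z-z$, as \eqref{eq:coarse}
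allows. Since $\hat z$ minimizes the distance to $y$, the vector $\hat z-z$ is
supported in $Q$. So on $\mathcal G$ we can have $h(X')\ne\varphi(z)$ only if the
signs $(b(z_v))_{v\notin Q}$ fail to determine $f$.

The set $Q$ is $\mathcal T$-measurable and has at most $s$ elements, and
$D/2\ge C_0\log^2n$. By \eqref{eq:hidden} and Lemma~\ref{lem:meka}, this failure
has probability at most
\[
C_0\,s\,\frac{\log^2n}{n}\le\frac{C\log^2p}{D}\le\frac\xi4 .
\]
This proves \eqref{eq:goal} in setting (B).

\medskip\noindent\emph{Step 7: conclusion in setting \textup{(A)}.}
Here $s$ is of order $n$, and a coalition of that size can sway a majority. We
therefore show that the \emph{values} of the decoding errors, and not only their
positions, are fixed at the stopping time.

The attacker is in-order and has delay at most $cp\le\eta p$, so it has written
all of $J$ by the stopping time. Thus $e=(y-Az)_J$ is $\mathcal T$-measurable, and
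so is $E=([p]\setminus J)\cup\supp e$. On $\mathcal G$ we have $|E|\le3\eta p$.
Define $Q$ from $E$ as in Step 6. Among the vectors $u$ supported in $Q$, let
$u^*$ be one for which $e-(Au)_J$ is least in the order of Step 3. Then $u^*$ is
$\mathcal T$-measurable and $|u^*|\le s$. We claim that on $\mathcal G$,
\begin{equation}
\label{eq:fixed}
\tilde z_v=z_v+u^*_v\qquad\text{for all }v\notin Q_0.
\end{equation}

By \eqref{eq:coarse}, the ball searched in Step 3 contains $z+u$ for every $u$
supported in $Q$, and all its elements are within distance $3s$ of $z$. By
Lemma~\ref{lem:lock}, the minimizer $\tilde z$ differs from $z$ only inside $Q$.
So $\tilde z$ and $z+u^*$ both have the least residual among such words, and
their residuals are equal. The vector $w=\tilde z-z-u^*$ therefore satisfies
$(Aw)_J=0$ and $|w|\le s$. Now apply Lemma~\ref{lem:lock} to the set
$[p]\setminus J$, with $y=0$, $z=0$ and $u=w$. As a weight cannot be negative, $w$
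must be supported in $Q_0$. This proves \eqref{eq:fixed}.

Put
\[
\Sigma=\sum_{v\notin Q_0}b(z_v),\qquad
\Gamma=\sum_{v\notin Q_0}\big(b(z_v+u^*_v)-b(z_v)\big).
\]
On $\mathcal G$ we have $h(X')=\sign(\Sigma+\Gamma)$, while
$\varphi(z)=\sign\Sigma$. By \eqref{eq:hidden}, given $\mathcal T$ the terms of
$\Gamma$ are centered and pairwise independent. They are bounded by $2$, and they
vanish outside $\supp u^*$. Hence $\E\Gamma^2\le4s\le n/D$. The set $Q_0$ is
deterministic, so $\Sigma$ is a sum of at least $n/2$ independent uniform signs.
With $t=D^{-1/3}$ we obtain
\[
\PP(|\Gamma|\ge|\Sigma|)\le\PP(|\Sigma|\le t\sqrt n)+\PP(|\Gamma|\ge t\sqrt n)
\le Ct+o(1)+\frac1{Dt^2}\le\frac\xi4+o(1).
\]
This proves \eqref{eq:goal} in setting (A), and completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Write $\mu=P_{X|k}$, $\rho=e^{-V}$ and $\beta=\err(h|k)$. Let $T$ be the
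Knothe--Rosenblatt map from $\mu$ to $\mu(\,\cdot\mid h\ne k)$; see
\cite{knothe,bkm}. Its $j$-th coordinate depends only on $x_1,\dots,x_j$. As a
function of $x_j$, it is the increasing map between the corresponding conditional
laws. So $X'=T(X)$ is produced by an in-order attacker with delay $1$, and
$h(X')\ne k$ almost surely. Multiplying the one-dimensional change-of-variables
identities gives, for $\mu$-almost every $x$,
\[
\rho(x)=\beta^{-1}\rho(Tx)\prod_j\partial_jT_j(x),
\]
where the derivatives are the almost-everywhere derivatives of monotone functions.

Let $M(x)=(x+Tx)/2$. Put $\kappa=\sigma^{-2}$ in case (A) and $\kappa=0$ in case
(B). Convexity and the inequality $(1+a)/2\ge\sqrt a$ give
\[
\rho(Mx)\prod_j\partial_jM_j(x)
\ge e^{\kappa\|Tx-x\|^2/8}\Big(\rho(x)\rho(Tx)\prod_j\partial_jT_j(x)\Big)^{1/2}
=\sqrt\beta\,e^{\kappa\|Tx-x\|^2/8}\rho(x).
\]
For an increasing function $m$ of one variable and any $\psi\ge0$, we have
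$\int\psi(m)\,m'\le\int\psi$. Apply this successively in $x_p,\dots,x_1$. For
every Borel $\psi\ge0$ on $\R^p$ we obtain
\begin{equation}
\label{eq:mid}
\E\Big[\psi(M(X))\,e^{\kappa\|X'-X\|^2/8}\Big]\le\beta^{-1/2}\int\psi\,d\mu .
\end{equation}
Part (A) follows by taking $\psi=1$ and using Markov's inequality.

For part (B), translate so that $\E X=0$, and put $\Psi(x)=\|x\|^2-\E\|X\|^2$. Two
applications of the Poincar\'e inequality give
\[
\|\Psi\|_{L^2(\mu)}^2\le4\sigma^2\,\E\|X\|^2\le4\sigma^4p.
\]
Under a log-concave law, every polynomial of degree two satisfies
$\|\Psi\|_{L^q}\le Cq^2\|\Psi\|_{L^2}$ for $q\ge2$ \cite{bobkov00}. The law of
$X'$ has density at most $1/\beta$ with respect to $\mu$, and by \eqref{eq:mid} so
does the law of $M(X)$. H\"older's inequality with $q=2+\log(1/\beta)$ now gives
\[
\E|\Psi(X')|+\E|\Psi(M(X))|\le2\beta^{-1/q}\|\Psi\|_{L^q(\mu)}
\le C\sigma^2\sqrt p\,\log^2(e/\beta).
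\]
Since $\E\Psi(X)=0$, the claim follows from the parallelogram identity
\[
\|X'-X\|^2=2\Psi(X)+2\Psi(X')-4\Psi(M(X)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:causal}]
Apply Theorem~\ref{thm:main} with $\beta=\xi=1/100$. Let $\mu$ be the law of $X$,
and let $\nu=\mu(\,\cdot\mid h=1)$. Part (iii), applied to the attacker that
changes nothing, gives $\mu(h=1)\ge1/3-1/50>1/4$. So $\kl(\nu\|\mu)\le\log4$.
Since $\mu$ satisfies $\mathrm T_2(\sigma^2)$, we get $W_2(\mu,\nu)\le2\sigma$.

If an allowed procedure outputs $X'\sim\nu$, then $h(X')=1$ almost surely, so
$\PP(h(X')\ne Y)\ge1/3$. By (iii), the perturbation fails to be $c$-admissible
with probability more than $1/4$. On that event $\|X'-X\|\ge\sqrt{cp}$.
\end{proof}

\end{document}
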